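# Optimal Support Recovery in Sparse Mixtures of Uniform and Laplace Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumdar and Pal showed that the supports of the $\ell$ sparse parameter vectors of a mixture of product distributions on $\mathbb R^n$ can be recovered from $O(\log n)$ samples. If $\delta$ is the smallest nonzero magnitude, their bounds grow as $\delta^{-4\ell(\log\ell+1)}$ for exact recovery and as $\delta^{-4\ell}$ for recovery of the maximal supports. We determine the optimal exponent for two of their families. For uniform distributions it is $L=\lfloor\log_2\ell\rfloor+1$. For Laplace distributions it is $2L$ or $2L+1$, according to the second binary digit of $\ell$. In both cases maximal recovery is as hard as exact recovery. These results are cases of one formula. For a scale of families indexed by a smoothness parameter $\alpha$, with $k$-sparse vectors and unequal mixing weights allowed, the optimal exponent is
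$$\max\Big\{\sum_{i=1}^k\min(\alpha,2a_i)\ :\ \mathbf a\in\mathbb Z_+^k,\ \prod_{i=1}^k(a_i+1)\le 2\ell\Big\}.$$
The same formula gives the minimax exponent for estimating the mixing measure of multivariate location mixtures in this scale.

## 1 Introduction

The parameters of a finite mixture are hardest to learn when its components are close together. For smooth families the cost is well understood. Locating $\ell$ components to accuracy $\delta$ takes on the order of $\delta^{-(4\ell-2)}$ samples in the worst case (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). The exponent is linear in $\ell$ because two such mixtures can share $2\ell-2$ moments.

Mazumdar and Pal (2022) consider high dimensional mixtures with sparse parameter vectors and ask only for the supports. Their moment method covers many families, among them the uniform and Laplace distributions, and its dependence on the dimension is logarithmic. Its exponent in $1/\delta$ is at least linear in $\ell$, and they give no lower bounds.

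We ask how far this exponent can be reduced. Uniform and Laplace densities have singularities, and the samples that fall near a singularity are more informative than high moments. On the other hand, using the singularities of several coordinates at once multiplies the costs. We show that the best tradeoff is the value of a small integer program, and we construct mixtures on which no algorithm does better.

### 1.1 Notations

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\mathbb Z_+=\{0,1,\dots\}$. Throughout, $\ell\ge2$ and
$$N=2\ell,\qquad L=\lfloor\log\ell\rfloor+1,\qquad \Upsilon_d=\Big\{\mathbf a\in\mathbb Z_+^d:\prod_i(a_i+1)\le N\Big\}.$$
The set $\Upsilon_d$ is the *hyperbolic cross*. Each of its elements has at most $L$ nonzero entries. Our exponent is
$$E_\alpha(\ell,k)=\max_{\mathbf a\in\Upsilon_k}\ \sum_{i=1}^k\min(\alpha,2a_i).\tag{1}$$

For a signed measure $\nu$ we write $\nu(f)=\int f\,d\nu$. The squared Hellinger distance is $H^2=\int(\sqrt p-\sqrt q)^2$. Unless stated otherwise, positive constants $c,C$ depend only on $\ell$, $\alpha$ and, where one appears, an auxiliary dimension $d$. In all applications to support recovery we have $d\le N$.

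We fix a smooth cutoff $\varphi$, the convolution of $\mathbf 1_{[-3/4,3/4]}$ with a smooth probability density supported in $[-\frac14,\frac14]$. Thus $0\le\varphi\le1$, $\varphi=1$ on $[-\frac12,\frac12]$, and $\varphi=0$ outside $(-1,1)$. The translates of $\varphi$ by $\frac32\mathbb Z$ sum to 1. We put $\varphi_a(t)=t^a\varphi(t)$.

### 1.2 Formal Problem Statements

Let $\{\mathbf P(\theta)\}_{\theta\in\Theta}$ be one of the following known families. Each has a scale $\sigma>0$ and an *index* $\alpha$.

1. **Uniform** ($\alpha=1$). $\mathbf P(\theta)$ is uniform on $[\theta,2\sigma]$, for $\theta<2\sigma$.
2. **Generalized Laplace** ($\alpha>1$). $\mathbf P(\theta)$ is the law of $\theta+\sigma(G-G')$, for $\theta\in\mathbb R$, where $G,G'$ are independent standard Gamma variables of shape $\lambda=(\alpha+1)/4$. The **Laplace** family is the case $\alpha=3$. Larger $\alpha$ gives a smoother density.

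All of these satisfy the polynomial moment hypothesis of Mazumdar and Pal. For a probability measure $\mu$ on $\Theta^n$, a sample $\mathbf x\sim\mathcal P_\mu$ is generated by drawing $\mathbf v\sim\mu$ and then $x_i\sim\mathbf P(v_i)$ independently for $i\in[n]$. We write $p_\mu$ for its density.

Let $1\le k\le n$. A vector is *admissible* if it has at most $k$ nonzero entries, each of magnitude at least $\delta$. We consider two models.

**Equal weights.** $\mu$ is uniform on a multiset of $\ell$ admissible vectors. This is the mixture of distributions (MD) model of Mazumdar and Pal.

**General weights.** $\mu$ has at most $\ell$ atoms, each admissible and of mass at least $w$. With $w=1/\ell$ this contains the first model.

**Definition (Exact and Maximal Support Recovery).** An algorithm achieves *exact* support recovery if it outputs the supports of the atoms of $\mu$, with multiplicities in the case of equal weights. It achieves *maximal* support recovery if it outputs those supports that are maximal under inclusion.

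The *sample complexity* is the least number of samples with which some algorithm, knowing $\ell,k,\delta,w$, succeeds with probability at least $2/3$ for every $\mu$ in the model.

Mazumdar and Pal also assume $\|\mathbf v\|_2\le R$. Our upper bounds do not need this, and our lower bounds use only vectors of norm at most $2\ell\delta$. The results therefore hold for every $R\ge2\ell\delta$.

### 1.3 Discussion on Our Results and Other Related Works

**Support recovery.** For fixed $\ell$ and $k$, we show that the sample complexity is
$$\Theta\Big((\sigma/\delta)^{E_\alpha(\ell,k)}+(\sigma/\delta)^{\min(\alpha,4)}\log n\Big).$$
With general weights and small $w$, this holds for every index that is not an even integer (Theorems 6 and 8). With equal weights and $k>L$, it holds for the uniform and Laplace families, for both exact and maximal recovery (Theorem 11). If $k$ grows, the upper bound loses only a factor $\log k$ in the first term. The exponents of $1/\delta$ compare as follows.

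| $\ell$ | 2 | 3 | 4 | 6 | 8 | 64 |
|---|---|---|---|---|---|---|
| Mazumdar–Pal, exact | 16 | 24 | 48 | 72 | 128 | 1792 |
| Mazumdar–Pal, maximal | 8 | 12 | 16 | 24 | 32 | 256 |
| Optimal, uniform | 2 | 2 | 3 | 3 | 4 | 7 |
| Optimal, Laplace | 4 | 5 | 6 | 7 | 8 | 14 |

Formula (1) joins two known quantities. For $\alpha\ge4\ell-2$ it equals $4\ell-2$, the exponent of Heinrich and Kahn (2018). For $\alpha=1$ and $k\ge L$ it equals $L$, the subset size in the lemma of Gandikota et al. (2021) on which Mazumdar and Pal rely. For fixed $\alpha$ and $k\ge L$, it is within $\alpha$ of $\kappa_\alpha\log(2\ell)$, where $\kappa_\alpha=\max_{a\ge1}\min(\alpha,2a)/\log(a+1)$ and $a$ ranges over the integers.

**Parameter estimation.** In a fixed dimension $n\ge2$, we show that the minimax Wasserstein rate for generalized Laplace mixtures with $m$ samples is $m^{-1/E_\alpha(\ell,n)}$, up to a logarithm (Theorem 12). The closest earlier results that we know of are upper bounds under a separation assumption.

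- De Castro et al. (2021) treat the product Laplace kernel and resolve components at distance about $m^{-1/(4n)}$. Our exponent is at most $\min(3n,2L+1)$.
- Qiao et al. (2022) give Fourier algorithms for separated location mixtures, including univariate Laplace mixtures.
- Kalavasis et al. (2026) obtain bounds polynomial in the dimension, the number of components and the inverse separation, for kernels with slow Fourier decay such as the spherical Laplace law.

Our examples show that no polynomial bound of the last kind exists when the coordinates are independent Laplace variables.

**Main Technical Contribution.** There are two natural estimators. Moments give the exponent $4\ell-2$. Deconvolving $L$ coordinates at resolution $\delta$, as in Fan (1991), and applying the subset lemma gives $\alpha L$. The second is optimal for $\alpha\le2$ and $k\ge L$, but in general neither is.

An optimal test must use different resolutions in different coordinates, and the right choice depends on how the components cluster at every scale between $\delta$ and $\sigma$. Our main step, Lemma 7, is a greedy procedure that finds these resolutions. It shows that no configuration, however many scales it has, is harder than a product of finite differences.

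Several ingredients are known. Sauer (2018) showed that the monomials of the hyperbolic cross interpolate on any $N$ points, and Lemma 1 is a version of this whose constant is uniform over the points. Corollary 2 is a robust form of the subset lemma, in the spirit of Wigderson and Yehudayoff (2016). Finite differences and parities are standard hard instances. The six-point configuration of Section 4 is the Weyl denominator of type $A_2$, familiar as a switching component in discrete tomography.

**Organization.** Section 2 states the preliminary lemmas. Section 3 treats exact recovery with general weights, Section 4 equal weights and maximal recovery, and Section 5 parameter estimation. Appendix A contains the detailed proofs, Appendix B the proofs for Section 2, and Appendix C the standard facts that we quote. In all lemmas and proofs we rescale so that $\sigma=1$.

## 2 Preliminaries

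The first lemma says that the moments in the hyperbolic cross control a signed measure with few atoms. The atoms need not be separated.

**Lemma 1.** *Let $\nu$ be a signed measure on $[-1,1]^d$ with at most $N$ atoms, and let $m_{\mathbf a}=\int\mathbf t^{\mathbf a}\,d\nu(\mathbf t)$. For all $g_1,\dots,g_d\in C^N[-1,1]$,*
$$\Big|\int\prod_ig_i(t_i)\,d\nu(\mathbf t)\Big|\le C\prod_i\|g_i\|_{C^N}\cdot\max_{\mathbf a\in\Upsilon_d}|m_{\mathbf a}|.$$

For a distribution $\pi$ on subsets of $[n]$, put $z_\pi(\mathcal C)=\pi(\{S:S\cap\mathcal C=\emptyset\})$.

**Corollary 2.** *If $\pi$ and $\pi'$ each have at most $\ell$ atoms, then*
$$\max_S|\pi(S)-\pi'(S)|\le C\max_{|\mathcal C|\le L}|z_\pi(\mathcal C)-z_{\pi'}(\mathcal C)|,$$
*where $C$ depends only on $\ell$.*

The next lemma gives the cost of observing one coordinate at resolution $r$. It is the only property of the family that our upper bound for support recovery uses.

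**Lemma 3.** *Let $g$ be smooth and supported in $[-1,1]$, and let $0<r\le1$. There is a function $h$ such that, for every $\theta\in\Theta$ and $x\sim\mathbf P(\theta)$,*
$$\mathbb E\,h(x)=g(\theta/r),\qquad \mathbb E\,h(x)^2\le C_g\,r^{-\alpha}.$$

For the lower bounds, let $X_i$ denote translation by $\delta$ in coordinate $i$, so that $(X_if)(\mathbf x)=f(\mathbf x-\delta\mathbf e_i)$. For $f:\mathbb R^d\to\mathbb R$ put
$$\|f\|_*^2=\int f(\mathbf x)^2e^{\frac32\|\mathbf x\|_1}\,d\mathbf x.$$
This norm is multiplicative on tensor products, and a bounded translation changes it by a bounded factor.

**Lemma 4.** *Let $\alpha>1$ and let $p$ be the density of $\mathbf P(0)$.*

*(a) If $\mu,\mu'$ are probability measures on $[-1,1]^d$, then $\chi^2(\mathcal P_\mu\|\mathcal P_{\mu'})\le C\|p_\mu-p_{\mu'}\|_*^2$.*

*(b) For $0<\delta\le1$ and an integer $0\le a\le N$ with $2a\neq\alpha$, we have $\|(1-X_1)^ap\|_*^2\le C\delta^{\min(\alpha,2a)}$. If $2a=\alpha$, the bound holds with an extra factor $\log(2/\delta)$.*

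## 3 Exact Support Recovery

In this section $E=E_\alpha(\ell,k)$ and the weights are general.

### 3.1 Lower Bound

We identify a Laurent polynomial $F=\sum_{\mathbf u}c_{\mathbf u}\mathbf X^{\mathbf u}$ with the signed measure that has mass $c_{\mathbf u}$ at $\delta\mathbf u$. For $\mathbf a\in\Upsilon_k$, consider
$$F=\prod_i(1-X_i)^{a_i}.\tag{2}$$
It has at most $2\ell$ atoms, and their signs alternate along a grid. Its positive and negative parts therefore define two mixtures with at most $\ell$ components each. Coordinate $i$ contributes a factor $\delta^{\min(\alpha,2a_i)}$ to their squared distance.

**Lemma 5.** *Suppose $\alpha$ is not an even integer and $\delta\le1/(2\ell)$. There are probability measures $\mu_+,\mu_-$ on disjoint subsets of $\delta\mathbb Z^n$ with the following properties. Each has at most $\ell$ atoms, all admissible and of mass at least $4^{1-\ell}$. Their sets of supports differ, and $H^2(\mathcal P_{\mu_+},\mathcal P_{\mu_-})\le C\delta^E$.*

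Adding the cost of finding one relevant coordinate among $n$ gives the lower bound.

**Theorem 6.** *Suppose $\alpha$ is not an even integer, $w\le4^{1-\ell}$ and $\delta\le\sigma/(2\ell)$. The sample complexity of exact support recovery is at least*
$$c\Big((\sigma/\delta)^E+(\sigma/\delta)^{\min(\alpha,4)}\log n\Big).$$

### 3.2 A Matching Upper Bound

By decreasing $\delta$ by a factor of at most 2, we may assume that $\delta=2^{-J}$ with $J\in\mathbb Z_+$. Let $\mathcal D=\{\delta,2\delta,\dots,1\}$. For $\mathbf r\in\mathcal D^d$ and $\mathbf a\in\Upsilon_d$ define
$$\Phi_{\mathbf r,\mathbf a}(\mathbf v)=\prod_{i=1}^d r_i^{\alpha/2}\,\varphi_{a_i}(v_i/r_i).$$
The coordinates are independent given $\mathbf v$, so the estimators of Lemma 3 can be multiplied. Hence $\mu(\Phi_{\mathbf r,\mathbf a})$ has an unbiased estimator whose second moment is at most $C$ for every $\mu$. Our main lemma says that one of these statistics detects any discrepancy at the origin.

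**Lemma 7.** *Let $\nu$ be a signed measure on $\mathbb R^d$ with at most $N$ atoms, all $k$-sparse. There are $\mathbf r\in\mathcal D^d$ and $\mathbf a\in\Upsilon_d$ such that*
$$|\nu(\Phi_{\mathbf r,\mathbf a})|\ge c_1\,\delta^{E/2}\,\Big|\int\prod_i\varphi(v_i/\delta)\,d\nu(\mathbf v)\Big|.$$
*Moreover, $\mathbf r$ can be chosen so that for each $i$, either $r_i\in\{\delta,1\}$ or some atom has $r_i/4<|v_i|<2r_i$. If $\alpha>E$, one can take $\mathbf r=\mathbf 1$.*

At a high level, the proof starts with every resolution equal to $\delta$ and picks the best $\mathbf a$. Unless an atom lies near the edge of the window, doubling $r_i$ multiplies the statistic by exactly $2^{\alpha/2-a_i}$. We double the coordinates for which this is a gain, choose $\mathbf a$ again, and repeat. By (1), each round gains a factor of at least $2^{(\alpha d-E)/2}$. Atoms enter the window in only a bounded number of rounds, and Lemma 1 shows that each such round loses only a constant factor.

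Algorithm 1 uses fresh samples in each of Steps 1–3, and computes every estimate by the median of means. The constant $\eta>0$ is fixed in the proof.

> **Algorithm 1 (Support recovery).**
>
> 1. Find the union $\mathcal T$ of the supports by testing each coordinate separately.
> 2. For each $i\in\mathcal T$, find a set $\mathcal D_i\subseteq\mathcal D$ of at most $5\ell+3$ scales, containing $\delta$ and $1$, so that $\mu$ is *compatible* with these sets. This means that $\rho\in\mathcal D_i$ whenever $\rho\in\mathcal D$ and some atom has $\rho/4<|v_i|<2\rho$. If $\alpha>E$, instead put $\mathcal D_i=\{1\}$ and regard every measure as compatible.
> 3. For each $\mathcal C\subseteq\mathcal T$ with $1\le|\mathcal C|\le L$, let $\mu_{\mathcal C}$ be the marginal of $\mu$ on $\mathcal C$. Estimate $\mu_{\mathcal C}(\Phi_{\mathbf r,\mathbf a})$ for all $\mathbf r\in\prod_{i\in\mathcal C}\mathcal D_i$ and $\mathbf a\in\Upsilon_{|\mathcal C|}$, to accuracy $\epsilon=c_1\eta\,\delta^{E/2}/2$. Choose any compatible probability measure $\mu'$ on at most $\ell$ admissible points of $\mathbb R^{\mathcal C}$ that matches these estimates to within $\epsilon$. Put $\hat z(\mathcal C)=\mu'(\{\mathbf 0\})$.
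> 4. Choose any distribution $\hat\pi$ on at most $\ell$ subsets of $\mathcal T$ with $|z_{\hat\pi}(\mathcal C)-\hat z(\mathcal C)|\le\eta$ for all these $\mathcal C$. Return the sets $S$ with $\hat\pi(S)>w/2$. For equal weights, return $\mathsf{round}(\ell\hat\pi(S))$ copies of $S$.

**Theorem 8.** *Let $\alpha\ge1$, $\delta\le\sigma$ and $\gamma\le1/3$. Algorithm 1 achieves exact support recovery with probability at least $1-\gamma$ using*
$$C\Big((\sigma/\delta)^E\log(k/\gamma)+(\sigma/\delta)^{\min(\alpha,4)}\log(n/\gamma)\Big)$$
*samples, where $C$ depends only on $\ell,\alpha,w$.*

## 4 Equal Weights and Maximal Support Recovery

We now return to the model of Mazumdar and Pal, and first evaluate (1).

**Lemma 9.** *For $k\ge L$ we have $E_1(\ell,k)=L$, and*
$$E_3(\ell,k)=\begin{cases}2L&\text{if }\ell<3\cdot2^{L-2},\\ 2L+1&\text{if }\ell\ge3\cdot2^{L-2}.\end{cases}$$

When all $a_i\le1$, the coefficients of (2) are $\pm1$, so the construction has equal weights. The exponent $2L+1$ needs a second difference, and then the weights in (2) are unequal. The following configuration takes its place.

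**Example.** *Consider Laplace mixtures with $\ell=3$ and parameter sets*
$$\delta\cdot\{(0,0,0),(2,1,1),(1,2,-1)\}\qquad\text{and}\qquad\delta\cdot\{(1,0,1),(0,1,-1),(2,2,0)\}.$$
*The first has the single maximal support $\{1,2,3\}$, and the second has three maximal supports of size two. They have the same one-dimensional marginals and the same moments of order at most two. A test based on third moments uses about $\delta^{-6}$ samples, as does a test that resolves two coordinates at scale $\delta$.*

*A hybrid does better. The mean of $\mathbf 1[v_1=0]\,v_2$ differs by $\delta/3$ between the two sets and has an estimator of variance $O(\delta^{-3})$. So $O(\delta^{-5})$ samples suffice. The next lemma shows that this is optimal.*

**Lemma 10.** *Let $\alpha\in\{1,3\}$, $k\ge L+1$ and $\delta\le1/(2\ell)$. The equal-weight model contains $\mu_+,\mu_-$ with different maximal supports and $H^2(\mathcal P_{\mu_+},\mathcal P_{\mu_-})\le C\delta^{E_\alpha(\ell,k)}$.*

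**Theorem 11.** *Consider the equal-weight model with $k\ge L+1$ and $\delta\le\sigma/(2\ell)$, for the uniform ($\alpha=1$) or the Laplace ($\alpha=3$) family. Let $E$ be the value in Lemma 9. The sample complexity $m^*$ of exact support recovery, and also that of maximal support recovery, satisfies*
$$c\Big((\sigma/\delta)^E+(\sigma/\delta)^\alpha\log n\Big)\le m^*\le C\Big((\sigma/\delta)^E\log k+(\sigma/\delta)^\alpha\log n\Big),$$
*where $c,C$ depend only on $\ell$.*

## 5 Parameter Estimation

Lemma 7 also gives sharp rates for estimating the mixing measure itself. Here we assume no sparsity, no separation and no lower bound on the weights. Let $W_1$ be the Wasserstein distance for the $\ell_\infty$ norm.

**Theorem 12.** *Let $n\ge2$, $\alpha>1$, $\sigma=1$ and $E=E_\alpha(\ell,n)$. Let $\mathcal G$ be the set of probability measures on at most $\ell$ points of $[-1,1]^n$. With constants depending on $\ell,\alpha,n$,*
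$$H^2(\mathcal P_\mu,\mathcal P_{\mu'})\ge c\,W_1(\mu,\mu')^E\qquad\text{for all }\mu,\mu'\in\mathcal G.\tag{3}$$
*If $\alpha$ is not an even integer, then for estimators based on $m\ge2$ samples,*
$$c\,m^{-1/E}\le\inf_{\hat\mu}\sup_{\mu\in\mathcal G}\mathbb E\,W_1(\hat\mu,\mu)\le C\Big(\frac{\log m}{m}\Big)^{1/E}.$$

**Remark (Scope).** For even integer $\alpha$, Lemma 4(b) gives the lower bounds of Theorems 6 and 12 up to logarithmic factors, so the exponent is still (1). We do not determine the equal-weight exponent for $\alpha>3$, nor whether the factor $\log k$ is needed. We have not optimized the running time or the dependence of the constants on $\ell$.

## Appendix A. Detailed Proofs

### A.1 Lower Bounds

In each pair below, both measures live on the first $d$ coordinates. The other coordinates do not affect $H$, so we omit them.

**Proof of Lemma 5.** Let $\mathbf a$ attain (1), with nonzero entries $a_1,\dots,a_d$. If $\alpha=1$, we may take these entries equal to 1. Put $s=\sum_ia_i$. Then $1\le s\le\prod_i(a_i+1)-1\le2\ell-1$.

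The polynomial (2) has nonzero integer coefficients, with alternating signs, on a grid of at most $2\ell$ points. Each sign therefore occurs at most $\ell$ times. The coefficients sum to zero and their absolute values sum to $2^s$. Hence $F=2^{s-1}(\mu_+-\mu_-)$ for probability measures $\mu_\pm$ with disjoint sets of atoms, each atom having mass at least $2^{1-s}\ge4^{1-\ell}$.

The atoms are admissible and have norm at most $s\delta\le1$. The zero vector is an atom of $\mu_+$ only, so the sets of supports differ.

For $\alpha>1$ we have $p_{\mu_+}-p_{\mu_-}=2^{1-s}\bigotimes_i(1-X_i)^{a_i}p$. Lemma 4 and $H^2\le\chi^2$ give $H^2\le C\delta^E$.

For $\alpha=1$, let $p_\theta$ be the density of $\mathbf P(\theta)$. The difference of densities is $2^{1-d}(p_0-p_\delta)^{\otimes d}$, and $\|p_0-p_\delta\|_1=\delta$. So $H^2\le\|p_{\mu_+}-p_{\mu_-}\|_1\le\delta^d=\delta^E$. ∎

**Proof of Theorem 6.** Lemma 5 and Fact C.2 give $m\ge c\delta^{-E}$. Since $E\ge\min(\alpha,4)$, it remains to prove the second term when $n\ge4$.

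For $i\in[n]$, let $\mu_i$ be uniform on the following multiset. If $\alpha>1$, take $\delta\mathbf e_i$, $-\delta\mathbf e_i$ and $\ell-2$ zero vectors. If $\alpha=1$, take $\delta\mathbf e_i$ and $\ell-1$ zero vectors. These measures lie in the model because $w\le1/\ell$. The only maximal support of $\mu_i$ is $\{i\}$.

The law $\mathcal P_{\mu_i}$ is a product measure that differs from $Q=\mathbf P(0)^{\otimes n}$ only in coordinate $i$. For $\alpha>1$, the densities in that coordinate differ by $\ell^{-1}X_i^{-1}(1-X_i)^2p$. Lemma 4 then gives $\mathrm{KL}(\mathcal P_{\mu_i}\|Q)\le\chi^2\le C\delta^{\min(\alpha,4)}$. For $\alpha=1$, convexity gives $\mathrm{KL}(\mathcal P_{\mu_i}\|Q)\le\ln\frac{2}{2-\delta}\le\delta$. Fact C.3 yields $m\ge c\,\delta^{-\min(\alpha,4)}\log n$. ∎

**Proof of Lemma 9.** For $\alpha=1$ the objective counts nonzero entries, so its maximum is $L$.

For $\alpha=3$ we may assume all $a_i\le2$. Ignoring the limit on the number of entries, we must maximize $2s+3t$ subject to $2^s3^t\le2\ell$. Replacing $3\cdot3$ by $2\cdot2\cdot2$ preserves the objective, so we may assume $t\le1$.

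For $t=0$ the maximum is $2L$. For $t=1$, the inequality $2\ell<2^{L+1}$ forces $s\le L-1$. The value $s=L-1$ is feasible exactly when $\ell\ge3\cdot2^{L-2}$, and it gives $2L+1$. Smaller $s$ gives less than $2L$. Both optimal solutions have $L\le k$ nonzero entries. ∎

**Proof of Lemma 10.** We find a polynomial $F$ in $d$ variables whose nonzero coefficients are $\pm1$, with the same number, at most $\ell$, of each sign. Pad the positive atoms and the negative atoms with zero vectors to obtain two multisets of size $\ell$, and let $\mu_\pm$ be uniform on them. Then $\mu_+-\mu_-=F/\ell$. If $F$ has atoms of full support $[d]$ and these all have the same sign, then the maximal supports differ.

For the exponents $L$ and $2L$, take $F=\prod_{i=1}^L(1-X_i)$. It has $2^{L-1}\le\ell$ atoms of each sign and exactly one atom of full support. The Hellinger bound follows as in Lemma 5.

For $\alpha=3$ and $\ell\ge3\cdot2^{L-2}$, take $F=F_0\prod_{i=4}^{L+1}(1-X_i)$, where
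$$\begin{aligned}F_0&=(1-X_1X_3)(1-X_2X_3^{-1})(1-X_1X_2)\\&=1+X_1^2X_2X_3+X_1X_2^2X_3^{-1}-X_1X_3-X_2X_3^{-1}-X_1^2X_2^2.\end{aligned}$$
There are $3\cdot2^{L-2}$ atoms of each sign. Exactly two have full support, and both have sign $(-1)^{L-2}$.

With $D_i=1-X_i$, the three factors of $F_0$ are
$$D_1+X_1D_3,\qquad D_2-X_2X_3^{-1}D_3,\qquad D_1+X_1D_2.$$
So $F_0$ is a sum of eight terms, each a signed monomial times $D_1^{b_1}D_2^{b_2}D_3^{b_3}$ with $b_1+b_2+b_3=3$ and all $b_i\le2$. Every such term has $\sum_i\min(3,2b_i)\ge5$. By Lemma 4 and the triangle inequality,
$$H^2\le C\|Fp^{\otimes(L+1)}\|_*^2\le C\delta^{5+2(L-2)}=C\delta^{2L+1}.\qquad∎$$

### A.2 Upper Bounds

**Proof of Lemma 7.** Put $A(\mathbf r)=\max_{\mathbf a\in\Upsilon_d}|\nu(\Phi_{\mathbf r,\mathbf a})|$ and $I=|\int\prod_i\varphi(v_i/\delta)\,d\nu|$. We may assume $I>0$.

*Claim 1. There is $c_0\in(0,1]$ such that $A(\mathbf r')\ge c_0A(\mathbf r)$ whenever $r_i'\in\{r_i,2r_i\}$ for all $i$.*

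Let $\nu'$ be the image of $\prod_i\varphi(v_i/r_i')\,d\nu$ under the map $\mathbf v\mapsto(v_i/r_i')_i$. It has at most $N$ atoms, all in $[-1,1]^d$. Its moment of order $\mathbf b$ is $\nu(\Phi_{\mathbf r',\mathbf b})/\prod_i(r_i')^{\alpha/2}$.

Given $\mathbf a\in\Upsilon_d$, put $g_i(t)=t^{a_i}$ if $r_i'=r_i$, and $g_i(t)=\varphi_{a_i}(2t)$ otherwise. Since $\varphi(2t)\varphi(t)=\varphi(2t)$,
$$\nu(\Phi_{\mathbf r,\mathbf a})=\prod_ir_i^{\alpha/2}\int\prod_ig_i(t_i)\,d\nu'(\mathbf t).$$
Lemma 1 and $r_i\le r_i'$ bound the absolute value of this by $CA(\mathbf r')$, which proves the claim.

Call a pair $(i,\rho)\in[d]\times\mathcal D$ *critical* if some atom has $\rho/2<|v_i|<2\rho$. Each atom gives at most two critical pairs per coordinate, so there are at most $2dN$ in total.

*Claim 2. If $(i,r_i)$ is not critical, then doubling $r_i$ multiplies $\nu(\Phi_{\mathbf r,\mathbf a})$ by $2^{\alpha/2-a_i}$.*

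Indeed, in this case $\varphi(v_i/r_i)=\varphi(v_i/(2r_i))$ at every atom.

Start from $\mathbf r^0=(\delta,\dots,\delta)$. For $j=0,\dots,J-1$, choose $\mathbf a$ attaining $A(\mathbf r^j)$, and obtain $\mathbf r^{j+1}$ by doubling the coordinates with $a_i<\alpha/2$. The entries of $\mathbf r^j$ are at most $2^j\delta\le1$. We have $A(\mathbf r^0)\ge\delta^{\alpha d/2}I>0$, so every $A(\mathbf r^j)$ is positive by Claim 1.

The chosen $\mathbf a$ has at most $k$ nonzero entries, since otherwise $\Phi_{\mathbf r^j,\mathbf a}$ would vanish on all $k$-sparse vectors. Hence
$$\sum_i(\alpha/2-a_i)_+=\frac12\Big(\alpha d-\sum_i\min(\alpha,2a_i)\Big)\ge\frac{\alpha d-E}{2}.$$
If none of the doubled pairs $(i,r_i^j)$ is critical, Claim 2 gives
$$A(\mathbf r^{j+1})\ge2^{(\alpha d-E)/2}A(\mathbf r^j).$$
Each pair is doubled at most once, so there are at most $2dN$ other rounds. In those rounds, Claim 1 gives the same inequality with an extra factor $c_02^{-\alpha d/2}$. Since $2^J=1/\delta$,
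$$A(\mathbf r^J)\ge\big(c_02^{-\alpha d/2}\big)^{2dN}\,\delta^{-(\alpha d-E)/2}\,\delta^{\alpha d/2}I=c_1\delta^{E/2}I.$$

It remains to restrict the scales. Fix $\mathbf a$ attaining $A(\mathbf r^J)$ and treat the coordinates in turn.

- If $a_i\le\alpha/2$, double $r_i$ as long as $r_i<1$ and $(i,r_i)$ is not critical.
- If $a_i>\alpha/2$, halve $r_i$ as long as $r_i>\delta$ and $(i,r_i/2)$ is not critical.

By Claim 2, $|\nu(\Phi_{\mathbf r,\mathbf a})|$ does not decrease. At the end, either $r_i\in\{\delta,1\}$ or one of $(i,r_i)$ and $(i,r_i/2)$ is critical. In the second case some atom has $r_i/4<|v_i|<2r_i$.

Finally, $E\ge\min(\alpha,2N-2)$. So $\alpha>E$ implies $\alpha/2>N-1\ge a_i$ for all $\mathbf a\in\Upsilon_d$. Every coordinate is then doubled in every round, and $\mathbf r^J=\mathbf 1$. ∎

**Proof of Theorem 8.** We show that each of Steps 1–3 fails with probability at most $\gamma/3$, given that the earlier steps succeed. All estimates use Lemma 3 and Fact C.1. Constants may now depend on $w$.

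*Step 1.* Let $g(t)=1-(1-t^2)\varphi(t)$. Then $g(0)=0$ and $g(t)\ge\min(t^2,1)$. For $\rho\in\{\delta,1\}$, the mean of $g(v_i/\rho)$ under $\mu$ is zero if $i\notin\mathcal T$, and at least $w(\delta/\rho)^2$ otherwise. Applying Lemma 3 to $1-g$, we decide all $n$ coordinates with
$$C\rho^{-\alpha}(\rho/\delta)^4\log(n/\gamma)$$
samples. Take $\rho=\delta$ if $\alpha\le4$, and $\rho=1$ otherwise. This gives the second term of the bound. Note that $|\mathcal T|\le\ell k$.

*Step 2.* Samples are needed only if $\alpha\le E$. Fix a smooth $\psi\ge0$ that equals 1 for $\frac1{16}\le|t|\le\frac12$ and vanishes unless $\frac1{32}<|t|<1$. For $i\in\mathcal T$ and $\rho\in\mathcal D$ with $\rho\le\frac14$, estimate the mean of $\psi(v_i/(4\rho))$ to accuracy $w/3$, with failure probability $\gamma\delta/(6\ell k\rho)$. These probabilities sum to at most $\gamma/3$. The number of samples needed is
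$$\max_{\rho\ge\delta}\ C\rho^{-\alpha}\log\frac{6\ell k\rho}{\gamma\delta}\le C\delta^{-\alpha}\log(k/\gamma)\le C\delta^{-E}\log(k/\gamma).$$

Let $\mathcal D_i$ consist of $\{\delta,\frac12,1\}\cap\mathcal D$ and all $\rho$ whose estimate exceeds $w/2$. If an atom has $\rho/4<|v_i|<2\rho$ with $\rho\le\frac14$, the mean is at least $w$. So $\mu$ is compatible. A nonzero mean requires an atom with $\rho/8<|v_i|<4\rho$, which holds for at most five $\rho$ per atom. Hence $|\mathcal D_i|\le5\ell+3$.

*Step 3.* Take $c_1$ valid in Lemma 7 for all $d\le L$. There are at most $Ck^L$ statistics, each with second moment at most $C$. So $C\epsilon^{-2}\log(k/\gamma)$ samples estimate all of them to accuracy $\epsilon$. On this event $\mu_{\mathcal C}$ is itself a feasible choice of $\mu'$.

For any feasible $\mu'$, the signed measure $\nu=\mu_{\mathcal C}-\mu'$ has at most $N$ atoms, all admissible. Both measures are compatible, so the statistic supplied by Lemma 7 is among those estimated. Its value on $\nu$ is therefore at most $2\epsilon$ in magnitude. On admissible vectors, $\prod_i\varphi(v_i/\delta)=\mathbf 1[\mathbf v=\mathbf 0]$. If $\pi$ is the law of $\mathsf{supp}(\mathbf v)$ under $\mu$, we obtain
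$$|\hat z(\mathcal C)-z_\pi(\mathcal C)|\le\frac{2\epsilon}{c_1\delta^{E/2}}=\eta.$$

*Step 4.* By the last inequality, $\pi$ is feasible. By Corollary 2, every feasible $\hat\pi$ satisfies $\max_S|\hat\pi(S)-\pi(S)|\le2C\eta$. Choose $\eta$ so that this is less than $w/2$. Then the output is correct, including the multiplicities when the weights are equal and $w=1/\ell$. With this $\eta$, Step 3 uses $C\delta^{-E}\log(k/\gamma)$ samples. ∎

**Proof of Theorem 11.** Exact recovery implies maximal recovery, so Theorem 8 with $w=1/\ell$ gives both upper bounds. Lemma 10 and Fact C.2 give the first term of the lower bound for both problems. The measures $\mu_i$ in the proof of Theorem 6 have equal weights and distinct maximal supports, so that argument gives the second term. ∎

### A.3 Parameter Estimation

**Proof of Theorem 12.** Taking $\mathbf a=(1,1,0,\dots,0)$ in (1) shows that $E\ge2$.

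*Inequality (3).* Let $\nu=\mu-\mu'$ and $W=W_1(\mu,\mu')>0$. Take a minimum spanning tree on the atoms of $\nu$. Deleting an edge $e$ of length $\rho_e\le2$ splits off a set $S_e$ of atoms at distance at least $\rho_e$ from the remaining atoms. Moving mass along the tree gives $W\le\sum_e\rho_e|\nu(S_e)|$. So some edge has $\rho_e|\nu(S_e)|\ge W/N$. Since $|\nu(S_e)|\le1$, this edge also has $\rho_e\ge W/N$.

Choose a power of two $\delta\in(\rho_e/4,\rho_e/2]$. The functions $\prod_i\varphi((v_i-z_i)/\delta)$, for $\mathbf z\in\frac{3\delta}2\mathbb Z^n$, sum to 1. At most $2^nN$ of them are nonzero somewhere on $S_e$. Each of those vanishes outside an open cube of side $2\delta\le\rho_e$, and hence at all the remaining atoms. So one of them has $\nu$-integral at least $c|\nu(S_e)|\ge cW/\delta$ in magnitude.

Translating both measures does not change $H$, so we may assume that this function is centered at $\mathbf 0$. Lemma 7 with $k=d=n$ gives
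$$|\nu(\Phi_{\mathbf r,\mathbf a})|\ge c\,\delta^{E/2-1}W\ge c\,W^{E/2}.$$
If $h$ is the unbiased estimator of this statistic, the Cauchy–Schwarz inequality gives
$$|\nu(\Phi_{\mathbf r,\mathbf a})|=\Big|\int h\,(p_\mu-p_{\mu'})\Big|\le H\cdot\Big(2\int h^2(p_\mu+p_{\mu'})\Big)^{1/2}\le CH.$$
This proves (3).

*Upper bound.* By Lemma 4(b) with $a=1$ and Cauchy–Schwarz, $\|p(\cdot-t)-p\|_1\le C|t|^{1/2}$ for $|t|\le1$. Consider the measures in $\mathcal G$ whose coordinates and weights are multiples of $m^{-2}$. There are at most $m^C$ of them, and every $\mathcal P_\mu$ with $\mu\in\mathcal G$ is within $C/m$ of one of their mixtures in $L^1$, and so in $H^2$. Fact C.4 gives $\hat\mu\in\mathcal G$ with $\mathbb EH^2(\mathcal P_{\hat\mu},\mathcal P_\mu)\le C\log m/m$. Now apply (3) and Jensen's inequality.

*Lower bound.* Apply Lemma 5 with $k=n$ and $\delta=cm^{-1/E}$, where $c$ is small enough that $\delta\le1/(2\ell)$ and $mH^2\le\frac14$. The two measures live on disjoint subsets of $\delta\mathbb Z^n$, so $W_1(\mu_+,\mu_-)\ge\delta$. By Fact C.2, every estimator has error at least $\delta/2$ with probability at least $\frac14$ under one of them. ∎

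## Appendix B. Missing Proofs from Section 2

**Proof of Lemma 1.** Replace each $g_i$ by its Newton interpolant at the distinct $i$th coordinates of the atoms. The $j$th divided difference is at most $\|g_i^{(j)}\|_\infty/j!$ in magnitude. So the interpolant has degree below $N$, and its coefficients have absolute sum at most $e^2\|g_i\|_{C^N}$. It therefore suffices to bound $|m_{\mathbf b}|$ for $\mathbf b\in B=\{0,\dots,2N\}^d$.

Put $K=2N$ and $Q(\mathbf a)=\sum_ia_i(4N-a_i)$, so that $0\le Q\le4N^2d$ on $B$. Let $\mathbf a$ maximize $|m_{\mathbf a}|K^{-Q(\mathbf a)}$ over $B$. We may assume $m_{\mathbf a}\ne0$. Then $|m_{\mathbf b}|\le K^{4N^2d}|m_{\mathbf a}|$ on $B$, so it is enough to show that $\mathbf a\in\Upsilon_d$.

Define the linear form $\Lambda(\mathbf h)=\sum_i(4N-2a_i)h_i$. By maximality,
$$|m_{\mathbf a+\mathbf h}|\le|m_{\mathbf a}|\,K^{\Lambda(\mathbf h)-\|\mathbf h\|_2^2}\qquad\text{whenever }\mathbf a+\mathbf h\in B.\tag{4}$$

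Suppose first that $a_i\ge N$ for some $i$. There is a monic polynomial of degree $N$ in $t_i$, with all roots in $[-1,1]$, that vanishes on the atoms. Multiply it by $\mathbf t^{\mathbf a-N\mathbf e_i}$ and integrate. By (4),
$$|m_{\mathbf a}|\le\sum_{j=1}^N\binom Nj|m_{\mathbf a-j\mathbf e_i}|\le|m_{\mathbf a}|\big((1+1/K)^N-1\big)<|m_{\mathbf a}|,$$
a contradiction. So all $a_i<N$.

Now suppose that $\prod_i(a_i+1)>N$. Choose $N+1$ multi-indices $\mathbf b\le\mathbf a$. Their monomials satisfy a nontrivial relation $\sum_{\mathbf b}c_{\mathbf b}\mathbf t^{\mathbf b}=0$ on the atoms. Let $\mathbf b^*$ maximize $|c_{\mathbf b}|K^{\Lambda(\mathbf b)}$. Multiply the relation by $\mathbf t^{\mathbf a-\mathbf b^*}$ and integrate. Each $\mathbf a+\mathbf b-\mathbf b^*$ lies in $B$, so (4) gives
$$|m_{\mathbf a}|\le|m_{\mathbf a}|\sum_{\mathbf b\ne\mathbf b^*}\frac{|c_{\mathbf b}|K^{\Lambda(\mathbf b)}}{|c_{\mathbf b^*}|K^{\Lambda(\mathbf b^*)}}\,K^{-\|\mathbf b-\mathbf b^*\|_2^2}\le\frac NK|m_{\mathbf a}|.$$
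This is again a contradiction. ∎

**Proof of Corollary 2.** Represent a set by the indicator vector of its complement. Then $\pi-\pi'$ is a signed measure on $\{0,1\}^n$ with at most $N$ atoms. Its moment of order $\mathbf a$ is $(z_\pi-z_{\pi'})(\mathsf{supp}(\mathbf a))$.

Fix an atom, and project onto at most $N-1$ coordinates that distinguish it from the other atoms. Its mass is the integral of a product of factors $t_i$ or $1-t_i$. Apply Lemma 1, and recall that elements of the hyperbolic cross have at most $L$ nonzero entries. ∎

**Proof of Lemma 3.** Let $f(\theta)=g(\theta/r)$.

For the uniform family on $[\theta,2]$, take $h(x)=-\frac{d}{dx}\big((2-x)f(x)\big)$. Then $\frac1{2-\theta}\int_\theta^2h=f(\theta)$. The function $h$ is supported in $[-r,r]$ and bounded by $C_g/r$. If $\theta>r$, then $h(x)=0$ almost surely. Otherwise the density is at most 1, and $\mathbb Eh^2\le C_g/r$.

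For $\alpha>1$, the noise has characteristic function $(1+\xi^2)^{-\lambda}$ with $\lambda>\frac12$, so its density is bounded. Define $h$ by $\hat h(\xi)=(1+\xi^2)^\lambda\hat f(\xi)$. Then $\mathbb Eh(x)=f(\theta)$. By Plancherel's identity,
$$\mathbb Eh^2\le C\int(1+\xi^2)^{2\lambda}r^2|\hat g(r\xi)|^2\,d\xi\le C_g\,r^{1-4\lambda}=C_g\,r^{-\alpha}.\qquad∎$$

**Proof of Lemma 4.** (a) We have
$$p(x)=\Gamma(\lambda)^{-2}e^{-|x|}\int_0^\infty y^{\lambda-1}(y+|x|)^{\lambda-1}e^{-2y}\,dy.$$
Restricting to $y\in[1,2]$ gives $p(x)\ge c\,e^{-|x|}/(2+|x|)\ge c\,e^{-3|x|/2}$. Hence $p_{\mu'}(\mathbf x)\ge c\,e^{-\frac32\|\mathbf x\|_1}$, which proves (a).

(b) Let $f=(1-X_1)^ap$. For $|\operatorname{Im}\zeta|<1$,
$$\int e^{i\zeta x}f(x)\,dx=(1-e^{i\delta\zeta})^a(1+\zeta^2)^{-\lambda}.$$
On the lines $\zeta=\xi\pm\frac34i$ we have $|1-e^{i\delta\zeta}|\le C\min(1,\delta(1+|\xi|))$ and $|1+\zeta^2|\ge c(1+|\xi|)^2$. Applying Plancherel's identity to $f(x)e^{\pm3x/4}$, and using $4\lambda=\alpha+1$, we get
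$$\|f\|_*^2\le C\delta^{2a}\int_1^{1/\delta}u^{2a-\alpha-1}\,du+C\int_{1/\delta}^\infty u^{-\alpha-1}\,du.$$
Both assertions follow. ∎

## Appendix C. Technical Lemmas

We use the following standard results.

**Fact C.1 (Median of means; see Lugosi and Mendelson, 2019).** If $\mathbb EY^2\le V$ and $\gamma\le\frac12$, then $O((1+V/\epsilon^2)\log\gamma^{-1})$ independent copies of $Y$ suffice to estimate $\mathbb EY$ to accuracy $\epsilon$ with probability at least $1-\gamma$.

**Fact C.2 (Le Cam; see Tsybakov, 2009, Chapter 2).** For any test between $P$ and $Q$ based on $m$ samples, the two error probabilities sum to at least $1-\sqrt m\,H(P,Q)$.

**Fact C.3 (Fano; see Tsybakov, 2009, Chapter 2).** Suppose $\mathrm{KL}(P_i\|Q)\le\tau$ for $i\in[n]$. A rule that identifies $i$ from $m$ samples of $P_i$ with probability at least $2/3$, for every $i$, requires $m\tau\ge\frac23\ln n-\ln2$.

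**Fact C.4 (Birgé, 2006).** Given distributions $P_1,\dots,P_M$ with $M\ge2$, there is a rule $\hat\jmath$ based on $m$ samples such that, for every sampling distribution $P$,
$$\mathbb EH^2(P_{\hat\jmath},P)\le C\Big(\min_jH^2(P_j,P)+\frac{\log M}{m}\Big),$$
where $C$ is an absolute constant.
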